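# Recurrence on the Boundary of the Rate Region in Broadcast Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A throughput-optimal scheduler stabilizes every load inside the ergodic rate region. We ask how much of this guarantee survives on the boundary, for i.i.d. channels with bounded rates and bounded i.i.d. arrivals with nonsingular covariance. We construct one weighted sum rate rule, depending only on the number of users, which satisfies the two conditions of Zhou and Wunder and is throughput-optimal. It is also recurrent at every boundary load where some policy, even one with memory and full statistical knowledge, has return times with a finite moment of some positive order. This includes every boundary point with a unique normal. We then prove limits on a spherical rate region. Every scale-invariant queue-length based policy is transient for some arrival law on the boundary, and no queue-length based policy guarantees a return time moment of fixed order. On this region, with uncorrelated arrivals of equal variance, Maximum Weight Matching is recurrent on the boundary exactly when there are at most three users.

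## I. Introduction

A base station serving randomly arriving traffic must keep its buffers from growing without limit. This is possible inside the ergodic rate region and impossible outside it. On the boundary, the mean time to clear a large backlog is infinite. Whether the backlog is ever cleared, however, can depend on the scheduler.

Many throughput-optimal policies are known. They include Maximum Weight Matching (MWM) [2], its nonlinear variants [3], the exponential rule [4], Queue Proportional Scheduling (QPS) [5] and $h$-MaxWeight [6]. Zhou and Wunder [1] proposed a common description by queue-dependent weights, continued in [7]. They impose two conditions on the normalized weights as the backlog grows:

- **(C1)** A bounded change of the queue state changes the weights by a vanishing amount.
- **(C2)** The weight of a bounded queue tends to zero.

These stability results concern interior loads, and heavy-traffic analyses such as [8], [9] approach the boundary from inside. Recurrence at zero drift is well understood for given processes on a half-line or in a wedge [10]–[12]. We know of no earlier result that provides one scheduler for boundary loads with unknown statistics.

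In this paper we prove three results.

1. If any policy has a finite return time moment at a given boundary load, then so does a scale-invariant weight rule. This is always the case where the boundary has a unique normal.
2. A single throughput-optimal rule satisfying (C1) and (C2) is recurrent at all these loads.
3. No scale-invariant queue-length based policy, such as MWM or QPS, has the second property. Nor can any queue-length based policy achieve a moment of fixed order at all these loads.

The proofs borrow several ideas. The workload reduction comes from [13], and the use of a workload value function to design weights from [6]. Homogeneous solutions of Bellman equations were linked to recurrence of controlled diffusions in [14], and mollification of subsolutions is a device of Krylov [15]. The lower bound combines the quadratic cost of rate fluctuations [16], the view of queues as Lagrange multipliers [17], and a counting argument in the spirit of [18]. Interior stability follows the drift argument for integrable weights in [1]. We do not rely on the general theorem of that paper.

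Section II fixes the model. Section III states the positive results and Section IV the lower bound. Section V treats MWM and corner points, and Section VI concludes. The theorems are proved in the Appendix.

**Notations.** We write $\|x\|$ for the maximum norm, $|x|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise. The conditional expected one-slot increment of $f(q)$ is $\Delta f$. Positive constants $c,C$ may change from line to line.

## II. System Model

### A. Physical layer

There are $M\ge2$ users, and the channel states $h(n)$ are i.i.d. In state $h$ the available rates form a nonempty compact set $\mathcal C(h)\subset\mathbb R_+^M$, measurable in $h$ and uniformly bounded. Put
$$H(\mu)=\mathbb E\max_{r\in\mathcal C(h)}\mu^Tr .$$
The ergodic rate region consists of all $\rho\ge0$ with $\mu^T\rho\le H(\mu)$ for every $\mu\ge0$.

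### B. Medium Access Control (MAC) layer

The arrivals $a(n)\in\mathbb R_+^M$ are i.i.d., bounded and independent of the channel. They have mean $\rho$ and nonsingular covariance. The queues obey
$$q(n+1)=[q(n)+a(n)-r(n)]^+=q(n)+a(n)-r(n)+z(n),$$
where $z(n)\ge0$ is the unused service. A *system* is a channel together with an arrival law.

A *policy* selects $r(n)\in\mathcal C(h(n))$ before seeing $a(n)$. It may use $h(n)$, the whole past and independent randomness. It is *queue-length based* if the law of its choice depends only on $(q(n),h(n))$. Such a policy is *scale-invariant* if this law is unchanged when $q(n)$ is multiplied by a positive number. The *weight rule* $\mu(\cdot)$ maximizes $\mu(q(n))^Tr$ over $\mathcal C(h(n))$, with arbitrary measurable tie-breaking.

### C. Stability

Let $T_B=\inf\{n\ge0:\|q(n)\|\le B\}$.

**Definition 1.** A policy is *recurrent* if, for some $B$, $T_B<\infty$ almost surely from every initial state. Otherwise it is *transient*. It is *$s$-recurrent* if, for some $B$, $\mathbb E T_B^s<\infty$ from every initial state. It is *polynomially recurrent* if it is $s$-recurrent for some $s>0$.

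We only consider loads in the ergodic rate region, so $G(\mu):=H(\mu)-\mu^T\rho\ge0$ for $\mu\ge0$. The set
$$\mathcal N=\{\mu\ge0:G(\mu)=0\}$$
is a closed convex cone. The system is *subcritical* if $\mathcal N=\{0\}$ and *critical* otherwise. A critical system is *smooth* if $\mathcal N$ is a single ray. This is the unique-normal assumption of [1, Section IV].

### D. Workload

Consider a critical system. Let $P$ be the orthogonal projection onto $Y=\operatorname{span}\mathcal N$, and let
$$\mathcal N^*=\{y\in Y:m^Ty\ge0\text{ for all }m\in\mathcal N\}.$$
Fix $m_0$ in the relative interior of $\mathcal N$, scaled so that its nonzero entries are at least $1$. Then $|y|\le Cm_0^Ty$ on $\mathcal N^*$. Also, $Pq$ does not depend on the coordinates at which $m_0$ vanishes.

Let $r^*(h)$ be a measurable maximizer of $m_0^Tr$. Almost surely it maximizes $m^Tr$ for every $m\in\mathcal N$. To see this, write $m_0=tm+m'$ with $t>0$ and $m'\in\mathcal N$. The two sides of
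$$\max m_0^Tr\le t\max m^Tr+\max m'^Tr$$
have equal means, so they agree almost surely. Apply this to a countable dense set of $m$.

Under every policy, therefore,
$$Pq(n+1)=Pq(n)+\xi(n)+e(n),\tag{1}$$
where $\xi=P(a-r^*)$ and $e=P(r^*-r)+Pz$. The $\xi(n)$ are i.i.d. and centered, with a covariance $\Sigma$ that is nonsingular on $Y$. Both summands of $e$ lie in $\mathcal N^*$. In particular $W=m_0^Tq$ is a submartingale with bounded increments. By optional stopping, no policy is $1$-recurrent.

Let $S$ be the second moment matrix of $a(n)-r(n)$ given the past. There is $\lambda>0$ such that, for all policies,
$$\lambda I\preceq S\preceq\lambda^{-1}I,\qquad |PSP-\Sigma|\le C\,\mathbb E\{m_0^Te\mid\text{past}\}.\tag{2}$$
Let $\mathcal S$ be the compact set of symmetric $S$ with $\lambda I\preceq S\preceq\lambda^{-1}I$ and $PSP=\Sigma$.

## III. Recurrence Conditions

We use gradients of the following functions as weights.

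**Definition 2.** A *potential* is a positive $C^2$ function $V$ on $\{q\in\mathbb R^M:\max_jq_j>0\}$ which is homogeneous of degree one and has $\nabla V\ge0$. In addition, for some $\kappa>0$, it satisfies $\partial_iV(q)=0$ whenever $q_i\le\kappa\max_jq_j$.

The last requirement gives $V([q]^+)=V(q)$, so unused service does not affect the drift.

**Definition 3.** For a critical system, a function $f$ is *good* at $q$ if either $\nabla f(q)\notin\mathcal N$, or $\operatorname{tr}(S\nabla^2f(q))<0$ for all $S\in\mathcal S$. A potential $V$ is a *certificate* if $\log V$ is good throughout $\mathcal Q=\{q\ge0:\|q\|=1\}$.

Weights outside $\mathcal N$ produce a negative first-order drift. For weights in $\mathcal N$ this drift vanishes, and the definition requires a negative second-order term.

**Theorem 1.** *For a critical system the following statements are equivalent.*

1. *Some policy is polynomially recurrent.*
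2. *A certificate exists.*
3. *For some potential $V$, the weight rule $\nabla V$ is polynomially recurrent.*

*All three hold for every smooth system.*

*Proof.* See Appendix A.

Thus memory does not enlarge the set of systems that can be made polynomially recurrent. The certificate depends on the system, however. The next theorem removes this dependence.

**Theorem 2.** *For every $M\ge2$ there is a weight rule $\mu^\star$, depending only on $M$ and satisfying (C1) and (C2), with the following properties.*

1. *For every subcritical system it is $1$-recurrent, and $\limsup_n\frac1n\sum_{k<n}\mathbb E\|q(k)\|<\infty$.*
2. *It is recurrent for every critical system that admits a polynomially recurrent policy. In particular, it is recurrent for every smooth system.*

*Proof.* See Appendix B.

The rule uses a dense sequence of potentials on successive shells of the queue space. A shell carrying a certificate turns the queues back with high probability. Each shell is made wide enough to outweigh all smaller ones.

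## IV. Necessity of Scale Dependence

One might hope for a scale-invariant rule in Theorem 2, or for a return time moment of fixed order. Both already fail for the fixed channel
$$\mathcal C_\circ=\{r\ge0:|r|\le1\}.$$
Let $\mathcal K=\{m:|m|=1,\ m\ge\mathbf 1/(2\sqrt M)\}$, with normalized surface measure. For $m\in\mathcal K$ choose an orthonormal basis $t_1,\dots,t_{M-1},m$. Given $0<\sigma\le1$, let
$$a=m+\frac1{2M}\Big(\sum_{i<M}\zeta_it_i+\sigma\zeta_Mm\Big),\tag{3}$$
where the $\zeta_i$ are independent and uniform on $[-1,1]$. These arrivals are nonnegative, and every system in this family is smooth.

**Theorem 3.** *There is $C=C(M)$ such that the following holds for $0<\sigma<1/C$. Fix a queue-length based policy for $\mathcal C_\circ$, which may depend on $\sigma$ but not on $m$.*

1. *For each $s>0$, it fails to be $s$-recurrent for all $m\in\mathcal K$ outside a set of measure at most $C\sigma^{1/4}/s$.*
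2. *If it is scale-invariant, it is transient for all $m\in\mathcal K$ outside a set of measure at most $C\sigma^{1/4}$.*

*Proof.* See Appendix C.

No continuity is assumed, and the policy need not be a weight rule. To let the workload descend, the scheduler must keep its rate very close to $m$. The states where it does so must occupy enough volume to contain the fluctuations of the queues. At any one scale, there is room for this only for few $m$.

## V. Applications

### A. MWM

For isotropic arrivals, MWM has a critical number of users.

**Proposition 1.** *Consider the channel $\mathcal C_\circ$ and arrivals with mean $m$, $|m|=1$, and covariance $\sigma^2I$, $\sigma>0$. The rule $\mu(q)=q$ is recurrent if and only if $M\le3$.*

*Proof.* The rate is $r=q/|q|$, and no service is unused when $|q|\ge1$. Since $m>0$, $W=m^Tq$ is comparable to $|q|$. Put $\ell=1-W/|q|$ and $Z=(|q|+W)/2$. The increment of $q$ has mean $v=m-q/|q|$ and second moment $\sigma^2I+vv^T$. Direct calculation gives
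$$v^T\nabla Z=0,\quad|\nabla Z|^2=\frac Z{|q|},\quad\operatorname{tr}\nabla^2Z=\frac{M-1}{2|q|},\quad0\le v^T\nabla^2Z\,v\le\frac\ell{|q|}.$$
For $\phi(Z)=-Z^{-1/4}$ or $\phi(Z)=\log\log Z$, Taylor's formula yields
$$\Delta\phi(Z)=\frac{\phi'(Z)}{2|q|}\Big[\sigma^2\Big(\frac{M-1}2+\frac{Z\phi''(Z)}{\phi'(Z)}\Big)+\vartheta\ell+O(|q|^{-1})\Big]$$
with some $\vartheta\in[0,1]$.

For the first choice, $Z\phi''/\phi'=-5/4$. If $M\ge4$, then $Z^{-1/4}$ is a supermartingale outside a bounded set. It is positive and tends to zero at infinity, so optional stopping gives transience.

For the second choice, $Z\phi''/\phi'=-1-1/\log Z$. Moreover $\Delta(1/W)=-\ell/W^2+O(|q|^{-3})$. If $M\le3$, the function $\log\log Z+1/W$ therefore has drift at most $-c/(|q|\log|q|)^2$ outside a bounded set. It tends to infinity, which gives recurrence. ∎

By Theorem 2, $\mu^\star$ is recurrent in this example for every $M$.

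### B. Corner points

Theorem 2 also covers sufficiently blunt corners. Take a certificate for one of the systems (3). Replace $\mathcal C_\circ$ by an inscribed polytope with vertex $m$, whose normal cone at $m$ lies within a small angle of $m$. The set $\mathcal S$ can only shrink. By compactness, the certificate remains valid when the angle is small enough.

Some hypothesis at corners is necessary. Take $\mathcal C(h)=[0,1]^3$ and independent arrivals of mean one. Under every policy the queues dominate three independent reflected centered random walks started at zero. Hence $\Pr\{\|q(n)\|\le B\}=O(n^{-3/2})$, uniformly in the initial state. From a distant state $T_B$ is necessarily large, so summing this bound shows that every policy is transient.

## VI. Conclusions

Within the class defined by (C1) and (C2), throughput-optimality can be extended to recurrence at every smooth boundary load, and at every corner that admits polynomial recurrence. For queue-length based policies, the extension requires dependence on the scale of the backlog, and it cannot provide a moment of fixed order.

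The construction is an existence result, and its shells are far too large for practical use. We leave open the corners at which some policy is recurrent but none is polynomially recurrent.

## VII. Appendix

### A. Proof of Theorem 1

We use two elementary facts. First, goodness is an open condition on the pair $(\nabla f,\nabla^2f)$. Second, let $f_1,f_2$ be continuous on a compact set, with $f_2\ge0$ and with $f_1<0$ wherever $f_2=0$. Then
$$f_1\le-c+Cf_2.\tag{4}$$

The implication 3)⇒1) is trivial. The first lemma gives 2)⇒3).

**Lemma 1.** *For each certificate $V$ there are $s\in(0,1)$, $B_0$ and $C$ with the following property. Let $B_0\le B<\|q(0)\|<X$. If weights proportional to $\nabla V$ are used until the exit time $\tau$ of $\|q\|$ from $(B,X)$, then*
$$\Pr\{\|q(\tau)\|\ge X\}\le C(\|q(0)\|/X)^s,\qquad\mathbb E\tau\le C\|q(0)\|^sX^{2-s}.$$

*Proof.* By openness, $\Phi=V^s$ is good on $\mathcal Q$ for small $s>0$. By (4), for $x\in\mathcal Q$ and $\lambda I\preceq S\preceq\lambda^{-1}I$,
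$$\operatorname{tr}(S\nabla^2\Phi(x))\le-c+C\big(G(\nabla\Phi(x))+|PSP-\Sigma|\big).$$
Write $R=\|q\|$, $x=q/R$ and $\bar e=\mathbb E\{m_0^Te\mid\text{past}\}$. Taylor's formula and (2) give, for large $R$,
$$\begin{aligned}\Delta\Phi&=-R^{s-1}G(\nabla\Phi(x))+R^{s-2}\big(\tfrac12\operatorname{tr}(S\nabla^2\Phi(x))+o(1)\big)\\&\le-\tfrac12R^{s-1}G(\nabla\Phi(x))+R^{s-2}(-c+C\bar e).\end{aligned}\tag{5}$$

If $\nabla V(x)\in\mathcal N$, then $V(x)=x^T\nabla V(x)\le Cm_0^Tx$. Hence there is $c_0>0$ such that $G(\nabla\Phi(x))$ is bounded away from zero when $m_0^Tx\le2c_0$. Set
$$\Gamma(q)=A\max\{W,c_0\|q\|\}^{s-1}.$$

Where $W>2c_0R$, equation (1) gives $\Delta\Gamma=-A(1-s)W^{s-2}\bar e+O(R^{s-3})$. For large $A$ this cancels the term $C\bar e$ in (5). Where $W\le2c_0R$, we have $\Delta\Gamma=O(R^{s-2})$, and the first term of (5) dominates.

Thus, for large $R$, the function $\Phi+\Gamma$ is comparable to $R^s$ and has drift at most $-cR^{s-2}$. Optional stopping proves both bounds. ∎

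Taking $X=\sqrt n$ gives $\Pr\{T_{B_0}>n\}=O(n^{-s/2})$, which proves 3).

For the converse we show that the absence of a certificate produces a test function that works against all policies. Put
$$\Lambda=10M+4,\quad L\ge\Lambda+3,\quad p=\frac1{\log(L+2)},\quad\mathcal Y=P([1,L-1]^M).$$

**Lemma 2.** *Suppose no certificate exists. Then for every such $L$ there is a $C^3$ function $v$ on the closed $1/8$-neighborhood of $\mathcal Y$ in $Y$ with*
$$0\le v\le1,\quad\nabla v\in\mathcal N,\quad\operatorname{tr}(\Sigma\nabla^2v)\ge0,\quad v(2P\mathbf 1)=0,\tag{6}$$
$$v((\Lambda+1)P\mathbf 1)\ge p/40.\tag{7}$$

*Proof.* We first construct $v$ satisfying (6). We then show that failure of (7) yields a certificate.

*Step 1: a penalized equation.* Let $\Omega$ be the open $1/2$-neighborhood of $\mathcal Y$ in $Y$. It is a convex $C^{1,1}$ domain. Let $\chi\ge0$ be smooth and positive exactly on the open ball of radius $1/2$ about $2P\mathbf 1$. For $K\ge1$ consider
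$$\operatorname{tr}(\Sigma\nabla^2u)=K\operatorname{dist}(\nabla u,\mathcal N)+K\chi u-1/K\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega.\tag{8}$$

This problem has a solution $u_K\in C^2(\Omega)\cap C(\bar\Omega)$. Indeed, $\operatorname{dist}(\nabla u,\mathcal N)=b^T\nabla u$ for a measurable $b$ with $|b|\le1$. Multiply the right side and the boundary value by a parameter in $[0,1]$. Any solution then solves a linear equation with bounded coefficients and nonpositive zeroth-order coefficient. It is therefore bounded in $W^{2,M+1}$, uniformly in the parameter [19, Theorems 9.1, 9.13]. Linear solvability and the Leray–Schauder theorem in $C^1(\bar\Omega)$ give a solution, and interior regularity makes it $C^2$ [19, Theorems 9.15, 11.3, 9.19].

A nonpositive interior minimum would contradict (8), so $u_K>0$. Since $\operatorname{tr}(\Sigma\nabla^2u_K)\ge-1/K$, the maximum principle gives $u_K\le1+C/K$.

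Let $v_K$ be the convolution of $u_K$ with a fixed smooth probability density supported in the ball of radius $1/4$. On the neighborhood in the lemma, each derivative of $v_K$ is bounded uniformly in $K$. Convolving (8) and using convexity of the distance, we obtain
$$\operatorname{dist}(\nabla v_K,\mathcal N)\le C/K,\quad v_K(2P\mathbf 1)\le C/K,\quad\operatorname{tr}(\Sigma\nabla^2v_K)\ge-1/K.$$
A subsequence converges in $C^3$ to a function $v$ satisfying (6).

Suppose (7) fails. Then, for some $K$, we have $u_K<p/40$ at a point within $1/4$ of $(\Lambda+1)P\mathbf 1$. This point equals $Px^*$ for some $x^*\in[\Lambda,\Lambda+2]^M$. Fix this $K$.

*Step 2: lifting to the queue space.* For $x\in(0,L)^M$ with $Px\in\Omega$, set
$$\beta(x)=\sum_i\Big(x_i+\frac1{x_i}+\frac1{L-x_i}\Big),\qquad F(x)=u_K(Px)+\alpha\beta(x).$$
For small $\alpha>0$ we have $F(x^*)\le p/20$. We claim that, for small $\alpha$, $F$ is also good wherever $\|x\|>5M$.

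Assume $\nabla F(x)\in\mathcal N$ at such a point. Then $\nabla\beta(x)\in Y$, so $x$ minimizes the convex function $\beta$ on its fiber $\{x':Px'=Px\}$. This fiber meets $[1/2,L-1/2]^M$. Consequently $\beta$, $\nabla\beta$ and $\nabla^2\beta$ are bounded at $x$, independently of $\alpha$.

If $\chi(Px)>0$, the fiber also meets $[3/2,5/2]^M$, which would give $\|x\|\le\beta(x)\le5M$. Hence $\chi(Px)=0$. Since $\operatorname{dist}(\nabla u_K(Px),\mathcal N)\le C\alpha$, equation (8) gives
$$\operatorname{tr}(S\nabla^2F(x))\le-1/K+C(K+1)\alpha<0\qquad(S\in\mathcal S).$$
This proves the claim.

*Step 3: selecting a scale.* Choose two smooth nonincreasing functions:

- $\omega$, with $\omega(u)=1/(u+0.1)$ on $[0,1/2]$ and $\omega=0$ on $[3/4,\infty)$;
- $\psi$, with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$.

The function $\varphi=\omega(F)$, extended by zero, is $C^2$ with compact support in $(0,L)^M$. For $t>0$ and $w\in\mathbb R^M$ define
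$$g(t,w,q)=t^{-p}\varphi(q/t-w)\prod_i\psi(w_i),\qquad\bar g(q)=\sup_{t,w}g(t,w,q).$$

Let $q\in\mathcal Q$. The choice $t=1/\Lambda$, $w=\Lambda q-x^*\le0$ shows that
$$\bar g(q)\ge\frac{10\Lambda^p}{1+p/2}>6.\tag{9}$$
If $g>0$ and $x=q/t-w$, then $1/t\le\|x\|+2\le L+2$. Thus the triples with $q\in\mathcal Q$ and $g\ge1$ form a compact set. In particular, $\bar g$ is attained and continuous on $\mathcal Q$.

If $F(x)\ge1/2$, then $g\le2(L+2)^p<6$. If $\|x\|\le5M$, then $g\le10(\Lambda/2)^p$, which is below the bound (9) because $2^p>1+p/2$. So every maximizer has $F(x)<1/2$ and $\|x\|>5M$.

Near a maximizer, $f=-\log g$ equals $\log(F(q/t-w)+0.1)$ plus terms independent of $q$. Composition with the logarithm preserves goodness, so $f$ is good there as a function of $q$. By openness and (4), there is $\delta>0$ such that
$$\operatorname{tr}(S\nabla^2f)\le-c+C\operatorname{dist}(\nabla f,\mathcal N)\tag{10}$$
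whenever $q\in\mathcal Q$, $g\ge(1-\delta)\bar g(q)$ and $S\in\mathcal S$. Here and below, derivatives are taken in $q$.

*Step 4: smoothing.* For a large integer $N$ put
$$U(q)=-\frac1N\log\iint g(t,w,q)^N\,dw\,\frac{dt}t,\qquad V=\exp(U/p).$$
The function $U$ is $C^2$ by dominated convergence. Rescaling $t$ shows that $V$ is homogeneous of degree one.

After the substitution $x=q/t-w$, the integrand depends on $q$ only through the factors $\psi(q_i/t-x_i)^N$. Hence $\nabla V\ge0$. If $\max_jq_j=1$, only $t\ge1/(L+2)$ contributes, so $\partial_iV=0$ for $q_i\le1/(L+2)$. Thus $V$ is a potential.

Let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to $g^N\,dw\,dt/t$. Then
$$\nabla U=\langle\nabla f\rangle,\qquad\nabla^2U=\langle\nabla^2f\rangle-N\operatorname{Cov}(\nabla f).$$

The set $\{g<(1-\delta)\bar g\}$ contributes $o(1)$ to $\langle1+|\nabla^2f|\rangle$ as $N\to\infty$, uniformly on $\mathcal Q$. To check this, note that $g$, its first two derivatives and $\iint g\,dw\,dt/t$ are bounded. The unnormalized contribution is therefore at most $C((1-\delta)\bar g)^{N-3}$. By uniform continuity, the normalizing integral is at least $c((1-\delta/2)\bar g)^N$.

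Now suppose $\nabla U(q)\in\mathcal N$, and put $D^2=\operatorname{tr}\operatorname{Cov}(\nabla f)$. Then $\langle\operatorname{dist}(\nabla f,\mathcal N)\rangle\le D$, and (10) gives
$$\operatorname{tr}(S\nabla^2U)\le-c+o(1)+CD-N\lambda D^2\le-c+o(1)+\frac{C^2}{4N\lambda}.$$
This is negative for large $N$. So $V$ is a certificate, contrary to the hypothesis. ∎

**Smooth systems.** Here $Y$ is a line, so a function satisfying (6) is convex. This gives $v((\Lambda+1)P\mathbf 1)\le(\Lambda-1)/(L-3)$, which contradicts (7) for large $L$. Hence a certificate exists.

**The implication 1)⇒2).** Suppose no certificate exists, and consider any policy. Fix $L$, take $v$ from Lemma 2, and let $R$ be large. Start after any history with $W\ge2R$.

Let $X(n)$ be the sum of the next $n$ variables $\xi$. The point $P\mathbf 1$ is interior to $\mathcal N^*$. By Donsker's theorem, the event
$$m_0^TX(n)>-R\ \text{ for all }n\le R^2,\qquad X(\lfloor R^2\rfloor)\in\Lambda RP\mathbf 1+\mathcal N^*$$
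has probability at least some $c_1>0$ independent of $L$. On this event, (1) shows that $Pq$ enters $\Lambda RP\mathbf 1+\mathcal N^*$ before $W\le R$.

Continue from that state, assuming $W<(L-3)R$. Let $\tau$ be the exit time of $W$ from $(R,(L-3)R)$. Since $\Delta(W^2)\ge m_0^T\Sigma m_0$ before $\tau$, we have $\mathbb E\tau\le CL^2R^2$.

Up to time $\tau$, the point $P(q/R+\mathbf 1)$ stays in $\mathcal Y$. Consider $\tilde v(q)=v(P(q/R+\mathbf 1))$. By (6), $v$ is nondecreasing along $\mathcal N^*$. This has three consequences:

- Initially $\tilde v\ge p/40$, by (7).
- We have $\tilde v=0$ when $W\le R$.
- Dropping $e$ from (1) can only lower the next value of $\tilde v$. Taylor's formula and (6) then give $\Delta\tilde v\ge-C_LR^{-3}$.

By optional stopping, the upper exit has probability at least $p/80$ for large $R$.

Thus, from $W\ge2R$, the workload reaches $(L-3)R$ before falling to $R$ with probability at least $c_1p/80$. Given $B$, choose $R_0$ large enough that this estimate holds and that $\|q\|\le B$ implies $W\le R_0$. Start with $W\ge2R_0$ and iterate with $R_j=R_0((L-3)/2)^j$. Since increments are bounded,
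$$\mathbb ET_B^s\ge c\Big[\frac{c_1}{80\log(L+2)}\Big(\frac{L-3}2\Big)^s\Big]^j\qquad\text{for all }j.$$
For any $s>0$ the bracket exceeds one when $L$ is large. So no policy is polynomially recurrent. ∎

### B. Proof of Theorem 2

**Construction.** Give the set of potentials the uniform norm of values, gradients and Hessians on $\mathcal Q$. This space is separable and does not depend on the system. Let $V_1,V_2,\dots$ list a countable dense subset, with each member repeated infinitely often.

Put $U_k=k\log V_k-c_k$, with $c_1=0$. On the orthant, $U_{k+1}-U_k-\log\|q\|$ is bounded and homogeneous of degree zero. Given any radius $R_k$, we can therefore choose $c_{k+1}$ so that
$$U_{k+1}-U_k\le-1\ \text{ for }\|q\|\le R_k,\qquad U_{k+1}-U_k\ge1\ \text{ for }\|q\|\ge B_{k+1}.$$
Here $B_{k+1}=D_kR_k$, and $D_k>1$ depends only on $k,V_k,V_{k+1}$. Set $B_1=1$. We will take $R_k>2B_k$.

Let $\theta$ be smooth and convex, with $\theta(u)=0$ for $u\le-1$ and $\theta(u)=u$ for $u\ge1$. Define
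$$U=U_1+\sum_{k\ge1}\theta(U_{k+1}-U_k),\qquad\mu^\star=\nabla U,$$
and $\mu^\star(0)=\mathbf 1$. The sum is locally finite, and $U=U_k$ on the shell $B_k\le\|q\|\le R_k$.

For $R_k\le\|q\|\le R_{k+1}$, the vector $\nabla U$ is a convex combination of $\nabla U_k$ and $\nabla U_{k+1}$. On this range $q^T\nabla U\ge k$, and
$$|\nabla U|\le\frac{C_k}{\|q\|},\quad|\nabla^2U|\le\frac{C_k}{\|q\|^2},\quad\partial_iU=0\ \text{ if }q_i\le\frac{\|q\|}{C_k}.$$
The constant $C_k$ depends only on $k,V_k,V_{k+1}$.

The number $u_k=\max\{U_k(q):q\ge0,\ \|q\|=B_k\}$ is determined before $R_k$ is chosen. We choose recursively
$$R_k>\max\{2B_k,\ C_k^2,\ \exp(\exp(2u_k))\}.\tag{11}$$
Then $U(q)/\log\|q\|\to\infty$ as $\|q\|\to\infty$. For large $\|q\|$,
$$\frac c{\|q\|}\le|\nabla U|\le\|q\|^{-1/2},\quad|\nabla^2U|\le\|q\|^{-3/2},\quad\partial_iU=0\ \text{ if }q_i\le\|q\|^{1/2}.\tag{12}$$
The normalized weights thus have derivative $O(\|q\|^{-1/2})$, which gives (C1). The last part of (12) gives (C2).

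**Subcritical systems.** Here $G(\mu)\ge\gamma|\mu|$ for some $\gamma>0$ and all $\mu\ge0$. Since $U([q]^+)=U(q)$, (12) gives, for large $\|q\|$,
$$\Delta\exp(U)\le-\exp(U)|\nabla U|(\gamma-o(1))\le-\|q\|.$$
The drift is bounded on bounded sets, with $\exp(U)$ set to zero at the origin. Optional stopping and summation over time prove the first assertion.

**Critical systems.** Suppose some policy is polynomially recurrent. By Theorem 1, certificates form a nonempty open set. Hence one fixed certificate equals $V_k$ for infinitely many $k$. We consider only these $k$, and take them large.

Given the past, the variable $\nabla U^T(a-r)/|\nabla U|$ is bounded, has mean at most zero, and has second moment at least $\lambda$. It is therefore at most $-c$ with probability at least $c$. By (12), there is $B>1$ such that, whenever $\|q\|>B$,
$$U(q)\ge\log\|q\|,\qquad\Pr\{U\text{ falls by at least }c/\|q\|\text{ in one slot}\mid\text{past}\}\ge c.$$
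Call such a slot a success.

Start with $\|q\|\le B_k$, so that $U\le u_k$. Consecutive successes each lower $U$ by at least $c\exp(-u_k)$. They bring the process to $\{\|q\|\le B\}$ with probability at least
$$\pi_k=\exp(-Cu_k\exp(u_k)).$$

If a failure occurs first, it leaves $\|q\|\le2\exp(u_k)$. By Lemma 1, the process then almost surely reaches $\|q\|\le B_k$ or $\|q\|\ge R_k$. The second happens first with probability at most
$$\varepsilon_k=C(2\exp(u_k)/R_k)^s.$$
After each return to $\|q\|\le B_k$ we repeat the attempt. It follows that $\Pr\{T_B=\infty\}\le\varepsilon_k/\pi_k$ whenever $\|q(0)\|\le B_k$. By (11) this ratio tends to zero. ∎

### C. Proof of Theorem 3

Put $d=M-1$. Constants in this proof depend only on $M$, unless marked by a subscript. Let $\bar r(q)$ be the mean rate chosen at $q$. Write $W=m^Tq$ and $\xi=a-m$. The increment of $W$ is at most $3$ in absolute value. It equals $m^T\xi$ plus the nonnegative *loss*
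$$(1-m^Tr)+m^Tz.$$
We use the relations $|m-r|^2\le2(1-m^Tr)$, $|z|\le Cm^Tz$ and $\operatorname{Var}(m^T\xi)=\sigma^2/(12M^2)$.

For $R=2^j$ define
$$A=\{q\ge0:\ R/2<W<2R,\ \ 1-m^T\bar r(q)\le\sigma/R\}.$$
Call the scale $j$ *narrow* for $m$ if $\operatorname{vol}A\le\sigma^{1/4}R^{1+d/2}$.

**Lemma 3.** *Let $\sigma$ be small, $R\ge R_0(\sigma)$ and $|W(0)-R|\le3$. The probability that $W$ leaves $(R/2,2R)$ at the lower end is at most $3/4$. At a narrow scale it is at most $1/4$.*

*Proof.* Let $\tau$ be the exit time. Optional stopping for $W^2$ and $W$ gives
$$\mathbb E\tau\le CR^2/\sigma^2,\qquad\mathbb E\sum_{n<\tau}\text{loss}(n)\le2R.\tag{13}$$
It also bounds the probability of the lower exit by $2/3+o(1)$.

By (13), the expected time outside $A$ is at most $2R^2/\sigma$. We now bound the time inside $A$.

Let $f$ be the indicator of $A$, and let $\Pi f(q)=\mathbb Ef(q+\xi)$. Put $g=\sum_{k=0}^{R-1}\Pi^kf$, so that
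$$f=\Pi^Rf+(g-\Pi g).\tag{14}$$
A sum of $k$ independent uniform variables on $[-1,1]$ has a unimodal density bounded by $C/\sqrt k$. Its total variation is thus also at most $C/\sqrt k$. By (3), both $\Pi g$ and $g-f$ are Lipschitz, with constant $C\sqrt R$ orthogonally to $m$ and $C\sqrt R/\sigma$ along $m$.

*The second term of (14).* Let $q'$ be the next state. Given the past, $g(q)-\Pi g(q)$ is the expectation of
$$[g(q)-g(q')]+[g(q')-g(q+a-r)]+[\Pi g(q+m-r)-\Pi g(q)].$$
We sum over $n<\tau$ and take expectations.

The first bracket telescopes and contributes at most $R$.

The second bracket is at most $\mathbb I\{z\ne0\}+C\sqrt R|z|/\sigma$. Each $a_i$ has a bounded density, so conditionally on the past,
$$\Pr\{z_i>0\}\le\sqrt R\,\mathbb Ez_i+C_\sigma/\sqrt R.$$
By (13), this bracket contributes $O_\sigma(R^{3/2})$.

The third bracket is at most $C\sqrt R\,(|m-r|+(1-m^Tr)/\sigma)$. Cauchy–Schwarz and (13) give $\mathbb E\sum_{n<\tau}|m-r|\le CR^{3/2}/\sigma$. This bracket therefore contributes at most $CR^2/\sigma+O_\sigma(R^{3/2})$.

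*The first term of (14).* Let $\alpha(w)$ be the $d$-dimensional volume of $A\cap\{W=w\}$. Let $\varrho$ be the symmetric density of a sum of $R$ copies of $m^T\xi$. Independence of the components in (3) gives
$$\Pi^Rf(q)\le CR^{-d/2}(\alpha*\varrho)(W).$$

Put $\tilde\varrho(w)=\sup_{|w'-w|\le1}\varrho(w')$. By unimodality, $\int\tilde\varrho=1+2\max\varrho\le2$ for large $R$. Choose a convex $\phi$ with $\phi''=\alpha*\tilde\varrho$ and $0\le\phi'\le2\operatorname{vol}A$. The loss is nonnegative and $|m^T\xi|\le1$, so
$$\Delta\phi(W)\ge c\sigma^2(\alpha*\varrho)(W).$$
Optional stopping now gives
$$\mathbb E\sum_{n<\tau}\Pi^Rf(q(n))\le CR^{1-d/2}\operatorname{vol}(A)/\sigma^2.$$

At a narrow scale these estimates combine to $\mathbb E\tau\le C\sigma^{1/4}R^2/\sigma^2$ for large $R$. A lower exit requires $\sum_{n<\tau}m^T\xi(n)\le-R/2+3$. This stopped martingale has second moment at most $C\sigma^2\mathbb E\tau$. By Chebyshev's inequality, the lower exit has probability at most $C\sigma^{1/4}\le1/4$. ∎

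**Most scales are narrow.** If $q\in A$, then $\|q\|\le CR$ and $|\bar r(q)-m|\le\sqrt{2\sigma/R}$. For fixed $q$, the last inequality holds on a set of $m$ of measure at most $C(\sigma/R)^{d/2}$. By Fubini's theorem, the average of $\operatorname{vol}A$ over $m$ is at most $C\sigma^{d/2}R^{1+d/2}$. Each scale is therefore narrow for all $m$ outside a set of measure $C\sigma^{1/4}$.

For a scale-invariant policy, one exceptional set suffices for all scales. Let $\nu$ be the image under $\bar r$ of Lebesgue measure on $\{q\ge0:\|q\|\le C\}$. If a scale is not narrow for $m$, the closed ball of radius $t=\sqrt{2\sigma/R}$ about $m$ has $\nu$-measure at least $c\sigma^{1/4-d/2}t^d$. By the Vitali covering lemma, the set of all such $m$ has measure at most $C\sigma^{d/2-1/4}\le C\sigma^{1/4}$.

**Passing between scales.** Given $B$, choose $j_0$ so large that Lemma 3 applies and $\|q\|\le B$ implies $W\le2^{j_0}$. Start at $q=2^{j_0+1}m$. Successive exits in Lemma 3 define a walk on the scales.

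Given the past, the odds of a downward step from $j$ are at most $o_j$, where $o_j=1/3$ at narrow scales and $o_j=3$ otherwise. The harmonic function of the birth–death chain with these odds is a submartingale for this walk. Hence
$$\Pr\{\text{scale }J\text{ is reached before scale }j_0\}\ge\Big(\sum_{i=j_0}^{J-1}\prod_{j_0<j\le i}o_j\Big)^{-1}.\tag{15}$$

If all scales are narrow, the right side is at least $2/3$ for every $J$. This proves the second assertion.

For a general policy, let $b_J(m)$ count the scales $1\le j\le J$ that are not narrow. By Fatou's lemma and Markov's inequality, $\liminf_Jb_J/J<s/2$ outside a set of measure $C\sigma^{1/4}/s$. For the remaining $m$, the right side of (15) is at least $3^{-sJ/2}/J$ for infinitely many $J$. On that event $T_B\ge c2^J$. Along these $J$,
$$\mathbb ET_B^s\ge c_s\,(2/\sqrt3)^{sJ}/J\to\infty,$$
which proves the first assertion. ∎
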